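# SHARP MOMENT CONDITIONS FOR THE CROSS-ENTROPY INFORMATION CRITERION

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper studies the bias of the estimated cross-entropy when a density, known up to a constant $\rho$, is approximated by iterated importance sampling. Choe, Chen and Terry obtained the bias $-\rho d/n+o(1/n)$ for a correctly specified regular model of dimension $d$, under fourth-moment conditions on every proposal. We prove that moments of order $1+1/t$ of the importance weights suffice at iteration $t$, and that this exponent is optimal for every $t\ge2$. After logarithmically many iterations, a moment condition is needed only at the best density in the model. The theorem allows misspecified and singular models, where an effective dimension replaces $\rho d$, and we estimate this quantity from the iterations themselves. We also prove the bias formula for cumulative data, with the optimal exponent for the batch size.

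## 1. Introduction

This paper asks how far an importance-weighted fit overstates its own quality. The setting is the Boltzmann approximation problem of Choe, Chen and Terry (2017), henceforth CCT. A target density $q^*=r/\rho$ is accessible only through evaluations of $r$. One repeatedly draws $n$ points from the current parametric approximation and refits it by weighted maximum likelihood.

The main theorem of CCT says that, at each fixed iteration $t\ge2$, the minimized objective has bias $-\rho d/n+o(1/n)$. This is the basis of their cross-entropy information criterion (CIC). The theorem assumes a correct model and a nonsingular information matrix. It also assumes that three weighted derivatives of the log-density have fourth moments under every proposal. Three common situations violate these conditions.

**Example 1: Narrow proposals.** For a standard normal target, the weights from a normal proposal have a fourth moment only if the proposal variance exceeds $3/4$. They have a finite variance only if it exceeds $1/2$.

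**Example 2: Rare events.** The target is a normal density restricted to a failure region, and the proposals are shifted normal densities. The model does not contain the target.

**Example 3: Mixtures.** Choosing the number of components involves fitting mixtures that have too many. Their information matrices are singular.

For independent data, the constants that replace the penalty of Akaike (1974) are known. Takeuchi (1976) treats misspecification, and Shimodaira (2000) treats weighted likelihoods. In nonregular models the likelihood ratio converges to a functional of a Gaussian process (Chernoff, 1954; Liu and Shao, 2003), and Watanabe (2009) derives the corresponding expected errors. Convergence of expectations is usually obtained from high moments, as in Yoshida (2011).

For adaptive importance sampling, Delyon and Portier (2018) prove a central limit theorem when moments of order above two are bounded over the family. Deligiannidis et al. (2024) allow fewer than two moments for a fixed proposal. Beh, Morio and Simatos (2025) find a phase transition for a single covariance update in high dimension. We know of no bias formula for an adaptive scheme whose proposals may have infinite variance.

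We show that iteration itself removes the effect of heavy tails. A very large weight can send the estimate to another poor proposal, but this affects the bias only if it happens at every iteration. We make four contributions.

1. The bias formula holds at iteration $t$ under weight moments of order $1+1/t$. The model may be misspecified or singular, and $t$ may grow with $n$ (Theorem 1).
2. A penalty computed from the iterations gives an asymptotically unbiased criterion in the same generality (Theorem 2).
3. The formula holds for cumulative data, for which CCT proposed a criterion without a bias theorem (Theorem 3).
4. The exponents in Theorems 1 and 3 are optimal, even for a correct regular model with one parameter (Theorem 4).

Section 2 fixes notation, and Section 3 states the general results. Section 4 applies them and establishes their sharpness. Section 5 discusses their scope. Assumptions and proofs are in the appendices.

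## 2. Background

Let $r\ge0$ have integral $\rho\in(0,\infty)$ with respect to a $\sigma$-finite measure, and let $\{q_\theta:\theta\in\Theta\}$ be densities indexed by a compact set $\Theta\subset\mathbb R^d$. Integrals are over $S=\{r>0\}$. The weight $w_\eta$ is $r/q_\eta$ on $S$, weighted terms are zero off $S$, and $\mathbb E_\eta$ is expectation under $q_\eta$. The cross-entropy, multiplied by $\rho$, is
$$\mathcal C(\theta)=-\int r\log q_\theta .$$
For a minimizer $\theta^*$ of $\mathcal C$, write
$$q_\circ=q_{\theta^*},\qquad w_\circ=w_{\theta^*},\qquad \ell_\theta=\log(q_\theta/q_\circ),\qquad K(\theta)=\mathcal C(\theta)-\mathcal C(\theta^*).$$
We do not assume that $q_\circ=q^*$.

The procedure of CCT, a version of the method of Rubinstein (1999), starts from $\hat\theta_0=\eta$. At iteration $t$ it draws $X_1,\dots,X_n$ independently from $q_{\hat\theta_{t-1}}$. The *minimum cross-entropy estimator* (MCE) $\hat\theta_t$ is a measurable minimizer of
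$$\bar{\mathcal C}_t(\theta)=-\frac1n\sum_{i=1}^n w_{\hat\theta_{t-1}}(X_i)\log q_\theta(X_i).$$
Our object of study, as in their theorem, is the bias
$$B_{n,t}=\mathbb E\big[\bar{\mathcal C}_t(\hat\theta_t)-\mathcal C(\hat\theta_t)\big].$$
The letter $C$ denotes constants that depend only on $r$ and the family.

## 3. Cross-Entropy Information Criterion under Heavy-Tailed Weights

This section defines the effective dimension, analyzes a single fit, and then treats the iterative and cumulative procedures.

### 3.1 Effective dimension

To treat regular and singular models together, we use a version of the standard form of Watanabe (2009). We re-index the family by a compact set $V$, through an onto map $\pi:V\to\Theta$, so that
$$\ell_{\pi(v)}=\sigma(v)f_v,\qquad K(\pi(v))=\tfrac12c(v)\sigma(v)^2. \tag{3.1}$$
Here $\sigma\ge0$ and $c>0$, and a function $F\ge1$ bounds both $f_v$ and its Hölder constant in $v$. In a regular model, $v$ consists of polar coordinates about $\theta^*$, and $F$ is an envelope for the score and its Hölder constant.

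Assumptions (C1)–(C3) in Appendix A make this precise. Their moment condition is
$$\int rF^2(w_\circ+\log F)<\infty, \tag{3.2}$$
which involves no proposal other than $q_\circ$. In a correct model it reads $\int q^*F^2\log F<\infty$.

Let $G$ be the continuous centered Gaussian process on $V$ with covariance $\operatorname{Cov}_{q_\circ}(w_\circ f_v,w_\circ f_{v'})$. With $V_0=\{\sigma=0\}$, define
$$M=\max_{v\in V_0}\frac{G(v)_+}{\sqrt{c(v)}},\qquad \Delta=\mathbb EM^2 .$$
We call $\Delta$ the *effective dimension*. It equals $\rho d$ in the setting of CCT (Section 4.1).

### 3.2 Properties of the MCE

Put $H=1+\sup_\theta\ell_\theta$. We measure the harm done by a proposal $q_\eta$, on the region that it undersamples, by
$$\psi_n(\eta)=\int_{\{\ell_\eta<-1\}}r\min\Big\{H,\frac{w_\eta F^2}{n}\Big\},\qquad \lambda_n=\sup_{\eta:K(\eta)>0}\frac{\psi_n(\eta)}{K(\eta)} .$$
For $1<p\le2$, we sometimes use the condition
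$$\sup_{\eta\in\Theta}\mathbb E_\eta\big[w_\eta^pF^{p+2}\big]<\infty. \tag{W$_p$}$$

**Lemma 1 (Contraction).** *Under (C1)–(C3), $\psi_n\le\lambda_nK$ on $\Theta$ and $\lambda_n\to0$. If (W$_p$) holds, then $\lambda_n=O(n^{1-p})$. If in addition $p<2$, then $\psi_n(\eta)=o(n^{1-p})$ for each fixed $\eta$.*

Call a sample $X_1,\dots,X_N$ *adaptive* if it is adapted to a filtration $(\mathcal F_i)$ and, given $\mathcal F_{i-1}$, the point $X_i$ has density $q_{\eta_i}$ for an $\mathcal F_{i-1}$-measurable $\eta_i\in\Theta$. Let $\hat\theta$ minimize $\bar{\mathcal C}(\theta)=-N^{-1}\sum_iw_{\eta_i}(X_i)\log q_\theta(X_i)$, and set
$$D=\{\mathcal C(\hat\theta)-\bar{\mathcal C}(\hat\theta)\}-\{\mathcal C(\theta^*)-\bar{\mathcal C}(\theta^*)\}.$$
The second bracket has mean zero, so the bias of $\bar{\mathcal C}(\hat\theta)$ is $-\mathbb ED$. Let $\bar\psi=N^{-1}\sum_i\mathbb E\psi_N(\eta_i)$ and $\bar K=N^{-1}\sum_i\mathbb EK(\eta_i)$.

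**Lemma 2 (A single fit).** *Assume (C1)–(C3).*

*(a) There is a constant $C_0$ such that every adaptive sample satisfies $0\le K(\hat\theta)\le D$ and $\mathbb ED\le C_0(N^{-1}+\bar\psi)$.*

*(b) Along any sequence of adaptive samples with $N\to\infty$ and $\bar K+N\bar\psi\to0$, both $ND$ and $2NK(\hat\theta)$ are uniformly integrable and converge in distribution to $M^2$.*

### 3.3 Bias of the iterative procedure

Together, the lemmas show that each iteration multiplies the influence of the starting point by at most $C_0\lambda_n$. Define
$$R_{n,t}=\psi_n(\eta)\,(C_0\lambda_n)^{t-1}.$$

**Theorem 1 (Asymptotic bias).** *Assume (C1)–(C3).*

*(i) If $C_0\lambda_n\le1/2$, then $0\le-B_{n,t}\le C_0(2/n+R_{n,t})$ for all $t\ge1$ and $\eta\in\Theta$.*

*(ii) Let $t\ge2$ and $\eta$ depend on $n$ in any way such that $nR_{n,t}\to0$. Then $\mathbb EK(\hat\theta_t)=\Delta/(2n)+o(1/n)$ and*
$$B_{n,t}=-\frac{\Delta}{n}+o\Big(\frac1n\Big). \tag{3.3}$$

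*(iii) For fixed $\eta$ and any sequence $t=t_n\ge2$, each of the following implies $nR_{n,t}\to0$, and hence (3.3):*

- *(a) the initial proposal satisfies $\mathbb E_\eta[w_\eta^2F^2]<\infty$;*
- *(b) (W$_p$) holds for a fixed $p$, and $t\ge1/(p-1)$;*
- *(c) $t\ge\varepsilon\log n$ for a fixed $\varepsilon>0$.*

Case (a) adds a condition on the first proposal only, and case (c) adds no moment condition. Case (b) says that $p=1+1/t$ suffices at iteration $t$. Thus the exponent 4 of CCT falls to $3/2$ at the second iteration and to $4/3$ at the third.

### 3.4 Estimating the penalty

In general $\Delta$ cannot be found by counting parameters. It can be estimated from the amount by which each refit lowers its own objective.

> **Definition 1 (Self-calibrated CIC).** For $t>s$, let
> $$\mathrm{CIC}^\dagger=\bar{\mathcal C}_t(\hat\theta_t)+\frac{\hat\Delta}{n},\qquad \hat\Delta=\frac{n}{t-s}\sum_{j=s+1}^t\big\{\bar{\mathcal C}_j(\hat\theta_{j-1})-\bar{\mathcal C}_j(\hat\theta_j)\big\}.$$

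This resembles the bootstrap penalties of Cavanaugh and Shumway (1997) and Shibata (1997), with successive batches in place of resamples. It requires no further fits or evaluations of $r$.

**Theorem 2 (Unbiasedness and consistency).** *Assume (C1)–(C3), and let $t>s\ge2$ satisfy $nR_{n,s}\to0$. Then $\mathbb E[\mathrm{CIC}^\dagger-\mathcal C(\hat\theta_t)]=o(1/n)$. If also $t-s\to\infty$, then $\mathbb E|\hat\Delta-\Delta|\to0$.*

### 3.5 Bias for cumulative data

In the cumulative procedure, batch $s=0,\dots,t-1$ has a deterministic size $n_s\ge1$ and is drawn from $q_{\hat\theta_s}$. Each MCE uses all points drawn so far, each weighted by its own proposal. Let $N=\sum_sn_s$ and $\bar n=\max_sn_s$, and let $\bar B$ be the bias of the final minimized objective.

**Theorem 3 (Cumulative version).** *Assume (C1)–(C3) and $\lambda_n=O(n^{-\alpha})$ for some $\alpha\in(0,1]$, as holds under (W$_{1+\alpha}$). Then $0\le-\bar B\le C(N^{-1}+\bar nN^{-1-\alpha})$. If $\bar n=o(N^\alpha)$, then $\bar B=-\Delta/N+o(1/N)$.*

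In particular, updating after every observation is covered by (W$_p$) for any $p>1$.

## 4. Application of the Bias Formula

This section verifies the assumptions for regular models and for mixtures, and then finds the exact threshold in an example.

### 4.1 Regular models

**Proposition 1.** *Assume (C1). Let $\theta^*$ be the unique minimizer of $\mathcal C$ and an interior point of $\Theta$, with*
$$K(\theta)=\tfrac12(\theta-\theta^*)^T\Gamma(\theta-\theta^*)+o(\|\theta-\theta^*\|^2),\qquad\Gamma\succ0 .$$
*Let $F_1\ge1$ satisfy (3.2). Suppose that $\log q_\theta(x)$ is Lipschitz on $\Theta$ and has a $\gamma$-Hölder gradient on a fixed ball about $\theta^*$, for some $\gamma\in(0,1]$, both with constant $F_1(x)$. Then (C2) and (C3) hold with $F=CF_1$, and*
$$\Delta=\operatorname{tr}(\Gamma^{-1}\Lambda),\qquad \Lambda=\int rw_\circ\,\nabla\log q_{\theta^*}(\nabla\log q_{\theta^*})^T .$$

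This covers Example 2 when the mean of the target is interior to $\Theta$. It also recovers the theorem of CCT, where we take $\Theta$ convex so that their Taylor expansions apply. To see this, let $F_1=1+F_2$, where $F_2$ is the supremum over $\Theta$ of the norms of the first two derivatives of $\log q_\theta$. Their assumption (B4) gives $\mathbb E_\eta(w_\eta F_2)^4<\infty$ for each $\eta$. At $\eta=\theta^*$ this implies (3.2). At the initial value it implies case (a) of Theorem 1, because $w_\eta$ is bounded on $\{F_2\le1\}$. The information identity $\Lambda=\rho\Gamma$ of their Lemma 3 then gives $\Delta=\rho d$.

For Example 1, take a compact convex set of nonsingular normal parameters $(\mu,\Sigma)$ with the target $(\mu^*,\Sigma^*)$ in its interior. Here $F=C(1+\|x\|^2)$, and (W$_p$) holds if $p(\Sigma^*)^{-1}-(p-1)\Sigma^{-1}\succ0$ on $\Theta$. Hence $B_{n,t}=-\rho d/n+o(1/n)$ at iteration $t\ge2$ whenever
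$$\Sigma\succ\Sigma^*/(t+1)\quad\text{on }\Theta .$$
Fourth moments require $\Sigma\succ3\Sigma^*/4$.

### 4.2 Mixture model

Consider mixtures of $k$ multivariate normal densities with arbitrary mixing proportions, means in a closed ball, and covariances satisfying $\Sigma_-\preceq\Sigma_j\preceq\Sigma_+$, where $0\prec\Sigma_-\prec\Sigma_+$.

**Proposition 2.** *Let $q^*$ belong to this family, possibly with fewer than $k$ components. Suppose that one of its components has positive proportion and covariance $\Sigma^*\succ\Sigma_+/2$. Then (C1)–(C3) hold, and $\lambda_n=O(n^{-\alpha})$ for some $\alpha\in(0,1]$.*

Since $\psi_n\le C\lambda_n$, formula (3.3) holds for these mixtures from any starting point once $t>1/\alpha$. Theorem 2 applies with $s>1/\alpha$, and Theorem 3 applies as well.

### 4.3 An example with an exact threshold

For $b>1$, take the asymmetric Laplace family
$$q_\theta(x)=\frac{\exp(-e^\theta x_+-e^{-\theta}x_-)}{2\cosh\theta},\qquad|\theta|\le\log b,\qquad r=q_0 .$$
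Here $K(\theta)=\log\cosh\theta+\cosh\theta-1$. Proposition 1 applies with $F=C(1+|x|)$ and $\Gamma=\Lambda=2$, so $\Delta=\rho d=1$.

**Theorem 4 (Sharpness).** *Fix $t\ge2$ and $\eta$. Put $a=e^{|\eta|}$ and*
$$\zeta=\frac1{a-1}+\frac{t-1}{b-1}\in(0,\infty].$$

*(i) If $\zeta>1$, then $nB_{n,t}\to-1$.*

*(ii) If $\zeta\le1$, then $-B_{n,t}\asymp n^{-\zeta}(\log n)^{t+\zeta}$, so $nB_{n,t}\to-\infty$.*

*(iii) In the cumulative procedure, with any number of batches, if $a=b>2$ and $n_0\ge N^{1/(b-1)}$, then $N\bar B\to-\infty$.*

In this family (W$_p$) holds exactly when $p-1<1/(b-1)$. Taking $a=b=t+1$ gives a model in which (W$_p$) holds for every $p<1+1/t$ and yet (3.3) fails. So the exponent in case (b) of Theorem 1 is optimal for every $t$. Taking $a$ just above 2 and $b$ large shows that the exponent 2 on the weight in case (a) is optimal too. Part (iii) shows that, for $\alpha<1$, no larger power of $N$ can replace $N^\alpha$ in Theorem 3.

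## 5. Conclusion

This paper determined the order of weight moments needed for the bias formula behind the CIC. The order is $1+1/t$ at iteration $t$, so an iterative scheme can satisfy the formula even when its proposals have infinite variance. The cumulative scheme never discards a large weight, and it requires small batches instead.

We kept the model fixed and compact and assumed exact minimization. We do not claim that the logarithms in (3.2) and in case (c) of Theorem 1 are optimal. For models that are both misspecified and singular, (C2) must be checked separately.

## Appendix A: Assumptions and Proofs

**Assumptions**

- **(C1)** The set $\Theta$ is compact. For $x\in S$, $q_\theta(x)$ is positive and continuous in $\theta$. Each $\int r|\log q_\theta|$ is finite, and $\mathcal C$ has a minimizer $\theta^*$.
- **(C2)** Equation (3.1) holds on $S$ for a compact $V\subset\mathbb R^m$, an onto map $\pi:V\to\Theta$, a Lipschitz $\sigma\ge0$, a continuous $c>0$ and measurable $f_v$. For a measurable $F:S\to[1,\infty)$ and some $\gamma\in(0,1]$,
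$$|f_v|\le F,\qquad|f_v-f_{v'}|\le F\|v-v'\|^\gamma .$$
Each point of $V_0$ is the start of a continuous path in $V$ on the rest of which $\sigma>0$.
- **(C3)** Condition (3.2) holds.

Write $c_0=\min c>0$. The assumptions imply that $K$ is bounded and that
$$\ell_\theta^2\le2K(\theta)F^2/c_0,\qquad1\le H\le CF,\qquad|\ell_{\pi(v)}-\ell_{\pi(v')}|\le CF\|v-v'\|^\gamma. \tag{A.1}$$

### Proof of Lemma 1

**Integrability of $rF^2H$.** For $j\ge0$, take a $2^{-j/\gamma}$-net of $V$ with at most $C2^{jm/\gamma}$ points. On $\{2^j\le F<2^{j+1}\}$, (A.1) gives $q_\circ e^H\le C\sum_vq_{\pi(v)}$, with the sum over the net. Each density integrates to at most one. Hence $U=e^HF^{-m/\gamma-1}$ satisfies $\int q_\circ U\le C\sum_j2^{-j}<\infty$.

Since $\log y\le2\sqrt y$,
$$F^2H=(m/\gamma+5)F^2\log F+F^2\log(U/F^4)\le(m/\gamma+5)F^2\log F+2\sqrt U .$$
Also $(\int r\sqrt U)^2\le\int rw_\circ\int q_\circ U<\infty$. By (C3), $\int rF^2H<\infty$.

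**Bounding $\lambda_n$.** On $\{\ell_\eta<-1\}$ we have $1\le2K(\eta)F^2/c_0$. Therefore
$$\psi_n(\eta)\le\frac{2K(\eta)}{c_0}\int rF^2\min\{H,w_\eta F^2/n\}. \tag{A.2}$$
In particular $\psi_n$ vanishes where $K$ does, so $\psi_n\le\lambda_nK$ on $\Theta$. Since $w_\eta\le w_\circ e^{CF}$ for all $\eta$, dominated convergence gives $\lambda_n\to0$.

Next,
$$\min\{H,w_\eta F^2/n\}\le CF\min\{1,w_\eta F/n\}\le Cn^{1-p}w_\eta^{p-1}F^p .$$
With (A.2) and (W$_p$), this gives $\lambda_n=O(n^{1-p})$. If $p<2$ and $\eta$ is fixed, the left side multiplied by $n^{p-1}$ tends to zero pointwise. Dominated convergence then gives the last claim. $\square$

### A maximal inequality

Consider an adaptive sample and sets $A_i\subset S$ determined measurably by $\eta_i$. Put $Y_i=(w_{\eta_i}F1_{A_i})(X_i)$ and
$$\xi(v)=\frac1{\sqrt N}\sum_{i=1}^N\Big\{(w_{\eta_i}f_v1_{A_i})(X_i)-\int_{A_i}rf_v\Big\}.$$
Let $\|\cdot\|_\beta$ be the supremum norm plus the $\beta$-Hölder seminorm. We claim that
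$$\mathbb E\|\xi\|_{\gamma/2}^j\le\frac CN\sum_{i=1}^N\mathbb EY_i^j,\qquad j=2,4. \tag{A.3}$$

Extend $f_v$ to a cube containing $V$ by truncating $\inf_{v'\in V}\{f_{v'}+F\|v-v'\|^\gamma\}$ at $\pm F$. This preserves the bounds in (C2). Let $W$ be the fractional Sobolev space $W^{3\gamma/4,k}$ on the cube, with $k>4m/\gamma$. Then
$$\|g\|_{\gamma/2}\le C\|g\|_W,\qquad\|g\|_W\le C\|g\|_\gamma .$$
The first bound is the Sobolev embedding (Di Nezza et al., 2012, Theorem 8.2), and the second follows from the definition of the norm.

The space $W$ is isometric to a closed subspace of an $L^k$ space, so it is 2-smooth. The Rosenthal–Burkholder inequality for such spaces (Pinelis, 1994, Theorem 4.1), followed by Jensen's inequality, gives
$$\mathbb E\Big\|\sum_{i=1}^Nd_i\Big\|_W^j\le CN^{j/2-1}\sum_{i=1}^N\mathbb E\|d_i\|_W^j$$
for martingale differences $d_i$. The terms in braces in $\xi$ are martingale differences with norm at most $C\{Y_i+\mathbb E(Y_i\mid\mathcal F_{i-1})\}$. This proves (A.3).

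### Proof of Lemma 2

We truncate the weights at a level that depends on $N$, a standard device in importance sampling (see Chatterjee and Diaconis, 2018). Partition $S$ into
$$S_0(\eta)=\{\ell_\eta\ge-1\},\qquad S_1(\eta)=\{\ell_\eta<-1,\ w_\eta F^2\le NH\},$$
and the remainder $S_2(\eta)$. For $j=0,1,2$, define
$$\nu_j(g)=\frac1N\sum_i\Big\{(w_{\eta_i}g1_{S_j(\eta_i)})(X_i)-\int_{S_j(\eta_i)}rg\Big\},\qquad Z_j=\sup_v|\nu_j(f_v)| .$$
With $\nu=\nu_0+\nu_1+\nu_2$, we have
$$\bar{\mathcal C}(\theta)-\bar{\mathcal C}(\theta^*)=K(\theta)-\nu(\ell_\theta). \tag{A.4}$$
Since $\hat\theta$ minimizes the left side, $D=\nu(\ell_{\hat\theta})\ge K(\hat\theta)\ge0$.

**Bounding $\mathbb ED$.** On $S_0(\eta)$ we have $w_\eta\le ew_\circ$. So (A.3) gives $N\mathbb EZ_0^2\le C$. By the definition of $S_1$, it also gives $\mathbb EZ_1^2\le C\bar\psi$. For the third region, put
$$I=\frac1N\sum_i\int_{S_2(\eta_i)}rF,\qquad J=\frac1N\sum_i(w_{\eta_i}H1_{S_2(\eta_i)})(X_i).$$
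Since $\int_{S_2(\eta)}rH\le\psi_N(\eta)$, we have $\mathbb EJ\le\bar\psi$. The Cauchy–Schwarz inequality and $H\ge1$ give $\mathbb EI^2\le\bar\psi\int rF^2$. Also $\mathbb EZ_2\le2\mathbb EI$, so
$$\mathbb E(Z_1+Z_2)\le C\bar\psi^{1/2}. \tag{A.5}$$

Use $\ell_\theta\le H$ in the sample part of $\nu_2$, and (3.1) everywhere else. This gives
$$\nu(\ell_{\pi(v)})\le\sigma(v)(Z_0+Z_1+I)+J .$$
As in the offset method of Liang et al. (2015), we use $D\le2D-K(\hat\theta)$ and maximize a quadratic in $\sigma$. Since $K\circ\pi\ge c_0\sigma^2/2$, the result is
$$D\le\frac2{c_0}(Z_0+Z_1+I)^2+2J. \tag{A.6}$$
Taking expectations proves (a).

**Uniform integrability.** Assume now the conditions of (b). With $A_i=S_0(\eta_i)$,
$$\mathbb E\big[Y_i^21\{Y_i>L\}\mid\mathcal F_{i-1}\big]\le e\int rw_\circ F^21\{ew_\circ F>L\}=:\delta(L), \tag{A.7}$$
and $\delta(L)\to0$ as $L\to\infty$. Split $A_i$ according to whether $w_{\eta_i}F\le L$. By (A.3), $\sqrt NZ_0$ is bounded by a sum of two variables, one with fourth moment at most $CL^4$ and one with second moment at most $C\delta(L)$. Hence $NZ_0^2$ is uniformly integrable.

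Moreover $N\mathbb E(Z_1^2+I^2+J)\le CN\bar\psi\to0$. By (A.6), $ND$ is uniformly integrable, and therefore so is $NK(\hat\theta)$.

**Convergence of the process.** The conditional covariance of the $i$th summands of $\nu_0(f_v)$ and $\nu_0(f_{v'})$ is the value at $\eta=\eta_i$ of
$$\int_{S_0(\eta)}rw_\eta f_vf_{v'}-\int_{S_0(\eta)}rf_v\int_{S_0(\eta)}rf_{v'} .$$
This function of $\eta$ is bounded. As $K(\eta)\to0$, (A.1) gives $\ell_\eta\to0$ pointwise, so the function tends to $\operatorname{Cov}\{G(v),G(v')\}$ by dominated convergence. Since $\bar K\to0$, its average over $i$ has the same limit in probability.

Inequality (A.7) gives the conditional Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) thus gives convergence of the finite-dimensional distributions of $\sqrt N\nu_0(f_\cdot)$. Tightness in $C(V)$ follows from (A.3) and the Arzelà–Ascoli theorem. In particular, $G$ has a continuous version. By (A.5), the process
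$$g_N(v)=\sqrt{N/c(v)}\;\nu(f_v)$$
converges in distribution to $G/\sqrt c$ in $C(V)$.

**Analysis of the minimizer.** Put $u_N=\sigma\sqrt{Nc}$. By (A.4), any preimage $v_N$ of $\hat\theta$ minimizes $u_N^2/2-u_Ng_N$ over $V$, and
$$2NK(\hat\theta)=u_N(v_N)^2,\qquad ND=u_N(v_N)g_N(v_N).$$

First consider deterministic functions $g_N\to g$ in $C(V)$, with corresponding minimizers $v_N$, and let $M(g)=\max_{V_0}g_+$. The minimum is at most zero, so $u_N(v_N)\le2\sup|g_N|$. Hence every subsequence has a further subsequence along which $u_N(v_N)\to u\ge0$ and $v_N\to v\in V_0$.

Suppose $M(g)>0$ is attained at $v_0\in V_0$. The path in (C2) and the intermediate value theorem give points $v_N'\to v_0$ with $u_N(v_N')=M(g)$ for large $N$. Comparing $v_N$ with $v'_N$ gives
$$u^2/2-ug(v)\le-M(g)^2/2 .$$
This also holds when $M(g)=0$. Since $g(v)\le M(g)$, it forces $u=M(g)$ and $ug(v)=M(g)^2$.

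Thus $u_N(v_N)^2-M(g_N)^2$ and $u_N(v_N)g_N(v_N)-M(g_N)^2$ tend to zero for every convergent sequence $g_N$ and every choice of minimizers. The convergence is therefore uniform over $g_N$ in compact subsets of $C(V)$. The random $g_N$ are tight, so both differences tend to zero in probability. Since $M(g_N)$ converges in distribution to $M$, (b) follows. $\square$

### Proof of Theorem 1

Apply Lemma 2 to batch $t$, with $N=n$ and $\eta_i=\hat\theta_{t-1}$. It gives $0\le\mathbb EK(\hat\theta_t)\le-B_{n,t}$. Together with $\psi_n\le\lambda_nK$, it also gives
$$|B_{n,1}|\le C_0/n+C_0\psi_n(\eta),\qquad|B_{n,t}|\le C_0/n+C_0\lambda_n|B_{n,t-1}|\quad(t\ge2).$$
Summing the geometric series proves (i).

For $t\ge2$ and large $n$, part (i) shows that batch $t$ satisfies
$$\bar K\le|B_{n,t-1}|\le C_0(2/n+\lambda_n\sup K),\qquad n\bar\psi\le n\lambda_n|B_{n,t-1}|\le2C_0\lambda_n+nR_{n,t}. \tag{A.8}$$
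Both bounds tend to zero, so Lemma 2(b) proves (ii).

For (iii), note that $R_{n,t}$ is nonincreasing in $t$ when $n$ is large. In case (a), $\psi_n(\eta)=O(1/n)$, so $nR_{n,2}=O(\lambda_n)\to0$. Case (b) with $p=2$ is contained in (a). If $p<2$, put $t_0=\lceil1/(p-1)\rceil$. Lemma 1 then gives $R_{n,t_0}=o(n^{-t_0(p-1)})=o(1/n)$. In case (c), $\psi_n$ is bounded, and $\lambda_n\to0$ implies $(C_0\lambda_n)^{t-1}\le n^{-2}$ for large $n$. $\square$

### Proof of Theorem 2

Let $D_j$ and $\nu^{(j)}$ refer to batch $j$, and put $T=t-s$. By (A.4) and telescoping,
$$\hat\Delta=\frac nT\sum_{j=s+1}^tD_j-\frac nT\sum_{j=s+1}^t\nu^{(j)}(\ell_{\hat\theta_{j-1}})+\frac nT\{K(\hat\theta_s)-K(\hat\theta_t)\}. \tag{A.9}$$
Theorem 1(ii) applies along every sequence $j_n\ge s$. Hence $n\mathbb ED_j\to\Delta$ and $n\mathbb EK(\hat\theta_j)\to\Delta/2$ uniformly in $j\ge s$. The middle term of (A.9) has mean zero. So $\mathbb E\hat\Delta\to\Delta$, which with (3.3) proves the first claim.

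Now let $T\to\infty$. The last term of (A.9) is $O(1/T)$ in $L^1$.

**The middle term.** The variables $\nu_0^{(j)}(\ell_{\hat\theta_{j-1}})$ are martingale differences in $j$. By (A.1), their second moments are at most $Cn^{-1}\mathbb EK(\hat\theta_{j-1})=O(n^{-2})$. They therefore contribute $O(T^{-1/2})$ in $L^2$.

By (A.1) and (A.5), the rest of $\nu^{(j)}(\ell_{\hat\theta_{j-1}})$ has conditional absolute mean at most
$$C\{K(\hat\theta_{j-1})\psi_n(\hat\theta_{j-1})\}^{1/2}\le C\lambda_n^{1/2}K(\hat\theta_{j-1}).$$
It contributes $O(\lambda_n^{1/2})$ in $L^1$.

**The first term.** Fix $L>0$. For one batch drawn from $q_\theta$, let
$$h_n(\theta)=|\mathbb E_\theta\min(nD,L)-\mathbb E\min(M^2,L)|.$$
This function is bounded by $L$. By Lemma 2(b), $h_n(\theta_n)\to0$ whenever $K(\theta_n)+n\psi_n(\theta_n)\to0$. By (A.8) and Markov's inequality, $\mathbb Eh_n(\hat\theta_{j-1})\to0$ uniformly in $j>s$.

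The average of the variables $\min(nD_j,L)$ differs from the average of their conditional means by at most $LT^{-1/2}$ in $L^2$. Also $\mathbb E(nD_j-L)_+\to\mathbb E(M^2-L)_+$ uniformly in $j>s$, by Lemma 2(b). Hence $\limsup\mathbb E|\hat\Delta-\Delta|\le2\mathbb E(M^2-L)_+$. Let $L\to\infty$. $\square$

### Proof of Theorem 3

Put $N_s=\sum_{j<s}n_j$ and $U_s=\sum_{j<s}n_j\mathbb EK(\hat\theta_j)$. Lemma 2(a), applied to the first $N_s$ points, gives $\mathbb EK(\hat\theta_s)\le C(N_s^{-1}+N_s^{-1-\alpha}U_s)$. Therefore
$$U_{s+1}\le(1+Cn_sN_s^{-1-\alpha})U_s+Cn_s/N_s,\qquad1\le s<t .$$

Let $s_0$ be the first index with $N_{s_0}\ge\bar n$. Then $N_{s_0}\le2\bar n$, so $U_{s_0}\le2\bar n\sup K$. For $s\ge s_0$ we have $N_{s+1}\le2N_s$, and comparison with integrals gives
$$\sum_{s_0\le s<t}n_sN_s^{-1-\alpha}\le C,\qquad\sum_{s_0\le s<t}n_s/N_s\le2\log N .$$
Iterating the recursion yields $U_t\le C(\bar n+\log N)$.

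The full sample has $\bar K=U_t/N$ and $N\bar\psi\le CN^{-\alpha}U_t$. Lemma 2(a) gives the stated bound. If $\bar n=o(N^\alpha)$, both quantities tend to zero, and Lemma 2(b) gives the expansion. $\square$

## Appendix B: Verification for Regular and Mixture Models

### Proof of Proposition 1

Let $V=\{(\sigma,\omega):\sigma\ge0,\ \|\omega\|=1,\ \theta^*+\sigma\omega\in\Theta\}$ and $\pi(\sigma,\omega)=\theta^*+\sigma\omega$. For $\sigma>0$, define $f$ and $c$ by (3.1). For $\sigma=0$, put $f=\omega^T\nabla\log q_{\theta^*}$ and $c=\omega^T\Gamma\omega$. The function $K$ is continuous and vanishes only at $\theta^*$. With its assumed expansion, this shows that $c$ is positive and continuous. Radial segments supply the paths in (C2).

The Lipschitz bound gives $|f|\le F_1$. For a small $\delta>0$ and $\sigma\le2\delta$,
$$f_{(\sigma,\omega)}=\int_0^1\omega^T\nabla\log q_{\theta^*+y\sigma\omega}\,dy,$$
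which is $\gamma$-Hölder with constant $CF_1$. On $\{\sigma\ge\delta\}$, the quotient $f=\ell/\sigma$ is Lipschitz with constant $CF_1$. Two points that lie in no common piece are at least $\delta$ apart. Thus (C2) and (C3) hold with $F=CF_1$.

Finally, $\int r\nabla\log q_{\theta^*}=-\nabla K(\theta^*)=0$, so $G(0,\omega)=\omega^TZ$ with $Z\sim N(0,\Lambda)$. Maximizing over $\omega$ gives $M^2=Z^T\Gamma^{-1}Z$, whose mean is $\operatorname{tr}(\Gamma^{-1}\Lambda)$. $\square$

### Proof of Proposition 2

We follow Watanabe's (2009) use of resolution of singularities. Uniformly on $\Theta$, $|\log q_\theta(x)|\le C(1+\|x\|^2)$, and (C1) follows.

Choose $\Sigma_0$ with $\Sigma_+\prec\Sigma_0\prec2\Sigma^*$. Put $g(x)=\exp(-x^T\Sigma_0^{-1}x/2)$ and $A=1+g/q^*$. Since $2\Sigma_0^{-1}\succ(\Sigma^*)^{-1}$, there is $\varepsilon>0$ such that
$$\int q^*A^2e^{4\varepsilon\|x\|^2}<\infty. \tag{B.1}$$
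For complex $\theta$ near $\Theta$, $q_\theta(x)$ is holomorphic in $\theta$ and $|q_\theta|\le Cg$. By Cauchy's estimates, $\Phi(\theta)=(q_\theta-q^*)/g$ is real analytic on a convex neighborhood of $\Theta$, with values in the space of bounded continuous functions of $x$.

**Resolution.** After one mixing proportion is eliminated, $\Theta$ is a convex body defined by finitely many inequalities $\chi_i\ge0$, where the $\chi_i$ are nonzero polynomials. We use Hironaka's theorem in the following form (Bierstone and Milman, 1988, Corollary 4.9). For a nonzero real analytic function on a connected open set, there is a proper surjective analytic map $\varphi$ from a manifold of the same dimension such that the composite is, in suitable local coordinates, a monomial times a nonvanishing function.

Apply this to $\|q_\theta-q^*\|_{L^2}^2\prod_i\chi_i$. By unique factorization, each factor has the same local form. Cover the compact set $\varphi^{-1}(\Theta)$ by finitely many coordinate cubes. Take them small enough that these forms, and the power series of $\Phi\circ\varphi$, are valid near their closures.

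Split each cube into closed orthants, and keep those on whose interior every $\chi_i\circ\varphi$ is positive. Their images lie in $\Theta$ and contain its dense subset $\{\text{all }\chi_i>0\}$. Being compact, they cover $\Theta$. Let $V$ be a union of disjoint translates of these orthants, and let $\pi=\varphi$. It suffices to verify (C2) on one orthant, with coordinates $u\in[0,\delta]^d$.

On the cube, $\|g\,\Phi(\varphi(u))\|_{L^2}$ equals $|u^h|$ times a positive continuous function, for some multi-index $h$. If $h_i\ge1$, then $\Phi\circ\varphi$ vanishes on $\{u_i=0\}$, so its power series is divisible by $u_i$. By continuity, the quotient satisfies the same norm identity with $h_i$ lowered by one. Repeating this gives
$$q_{\pi(u)}/q^*=1+z_u,\qquad z_u=u^hs_u,\qquad|s_u|+\|\nabla_us_u\|\le CA,$$
where each $s_u$ is continuous in $x$ and not identically zero.

**Checking (C2).** Put $\sigma(u)=u^h$ and
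$$f_u=s_u\int_0^1\frac{dy}{1+yz_u},\qquad c(u)=2\rho\int q^*s_u^2\Big(\int_0^1\frac{y\,dy}{1+yz_u}\Big)dx .$$
Then (3.1) holds, because $K(\pi(u))=\rho\int q^*\{z_u-\log(1+z_u)\}$.

For $z>-1$ we have $z^{-1}\log(1+z)\le1+|\log(1+z)|$. Hence $|f_u|\le CA(1+\|x\|^2)$. The integrand defining $c$ is at most $q^*|s_uf_u|$, so $c$ is continuous by (B.1). It is positive because $s_u\not\equiv0$.

Since $1+yz_u\ge e^{-C(1+\|x\|^2)}$, we also have $\|\nabla_uf_u\|\le Ce^{C\|x\|^2}$. Interpolating between the two bounds on $f_u$ gives, for every $\gamma\in(0,1]$,
$$|f_u-f_{u'}|\le CA(1+\|x\|^2)e^{C\gamma\|x\|^2}\|u-u'\|^\gamma .$$
For small $\gamma$ we may therefore take $F=CAe^{\varepsilon\|x\|^2}$. Segments toward the center of the orthant supply the required paths.

**Moments.** We have $H+\log F\le C(1+\|x\|^2)$ and $w_\circ=\rho$, so (B.1) gives (C3). Also $w_\eta F^2\le Ce^{C\|x\|^2}$ uniformly in $\eta$. Insert the bound $\min\{H,w_\eta F^2/n\}\le H(w_\eta F^2/n)^\alpha$ into (A.2). For small $\alpha>0$, (B.1) gives $\lambda_n=O(n^{-\alpha})$. $\square$

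## Appendix C: Details of the Example

### Proof of Theorem 4

For $z>2$, let $x_n=x_n(z)$ solve $x_ne^{(z-1)x_n}=n$, and put
$$\epsilon_n(z)=x_ne^{-x_n}\asymp n^{-1/(z-1)}(\log n)^{z/(z-1)} .$$
Constants in this proof may also depend on $z$ and, in parts (i) and (ii), on $t$.

**Upper bound.** If $e^{|\theta|}\le z$, then $w_\theta(x)\le be^{(z-1)|x|}$. Since $H\le CF\le C(1+|x|)$,
$$\psi_n(\theta)\le\frac Cn\int_0^{x_n}(1+x)^2e^{(z-2)x}dx+C\int_{x_n}^\infty(1+x)e^{-x}dx\le C\epsilon_n(z).$$
For $e^{|\theta|}\le3/2$, (A.2) gives $\psi_n(\theta)\le CK(\theta)/n$. For other $\theta$, $K$ is bounded away from zero. Hence $\lambda_n\le C\epsilon_n(z)$ whenever $z\ge b$ and $z>2$. So for any $a'\ge a$ and $b'\ge b$ that both exceed 2,
$$R_{n,t}\le C\epsilon_n(a')\epsilon_n(b')^{t-1}. \tag{C.1}$$

Suppose $\zeta>1$. If $a>2$, take $(a',b')=(a,b)$. Otherwise take $b'=\max(b,3)$ and $a'$ close to 2. In both cases (C.1) is $o(1/n)$, and Theorem 1(ii) proves (i).

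If $\zeta\le1$, then $b\ge a>2$. Theorem 1(i) and (C.1), with $(a',b')=(a,b)$, give the upper bound in (ii).

**Effect of one large weight.** Consider an adaptive sample of size $N$ whose first $n_0$ points are independent draws from a fixed $q_{\theta_0}$, where $z=e^{|\theta_0|}>2$. We claim that, for some $c_1>0$ and all large $N$,
$$P(|\hat\theta|=\log b)\ge c_1\,\frac{n_0}N\,\epsilon_N(z). \tag{C.2}$$

By symmetry, take $\theta_0>0$. Write $W_j=w_{\eta_j}(X_j)$. Choose $L>0$ with $e^{(z-1)L}>2b(2+b)$, and put $y=x_N(z)+L$. For $i\le n_0$, let $E_i$ be the event that $X_i$ is the only one of the first $n_0$ points above $y$, and that
$$\frac1N\sum_{j\ne i}W_j\{1+b(X_j)_-\}\le2+b .$$
These events are disjoint. Given $X_i$, each summand has mean $1+b/2$. By Markov's inequality and a union bound, $P(E_i)\ge p_N(1/2-Np_N)$, where
$$p_N=P(X_i>y)=\frac{e^{-zy}}{2z\cosh\theta_0}\asymp\frac{\epsilon_N(z)}N .$$
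In particular $Np_N\to0$.

On $E_i$, once $y\ge2b$, every $\theta\in\Theta$ satisfies
$$\bar{\mathcal C}'(\theta)=\frac1N\sum_jW_j\{\tanh\theta+e^\theta(X_j)_+-e^{-\theta}(X_j)_-\}\ge\frac{W_iX_i}{2bN}-(2+b)>0,$$
because $W_iX_i\ge Ne^{(z-1)L}$. Thus $\hat\theta=-\log b$ on $E_i$. Summing over $i\le n_0$ proves (C.2).

**Lower bounds.** For (ii), apply (C.2) with $n_0=N=n$, first with $z=a$ and then $t-1$ times with $z=b$, conditioning each time on the past. By Lemma 2(a), for some $c_2>0$,
$$-B_{n,t}\ge K(\log b)\,P(|\hat\theta_t|=\log b)\ge c_2\,\epsilon_n(a)\epsilon_n(b)^{t-1}\asymp n^{-\zeta}(\log n)^{t+\zeta}.$$

For (iii), apply (C.2) to the whole cumulative sample with $z=b$. This gives $-N\bar B\ge c_1K(\log b)\,n_0\epsilon_N(b)$, which tends to infinity when $n_0\ge N^{1/(b-1)}$. $\square$
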